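# Federated Conformal Prediction with Exact Group-Conditional Guarantee and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates a shared model from short summaries of the data held by heterogeneous clients. For $d$ overlapping groups, the GC-FCP protocol of Wen, Simeone, and Xing sends $O(\delta)$ records for each of up to $2^d$ membership patterns, and its coverage guarantee is $1-\alpha-\sin(\pi/\delta)$. We remove both the exponential dependence on $d$ and the coverage loss. Our protocol sends at most $2\delta d$ records per client on average, covers every group with probability at least $1-\alpha$, and obeys an explicit upper bound on coverage.

We also determine the communication needed for a stronger task: finding a linear threshold whose coverage, conditional on the calibration data, is within $\epsilon$ of $1-\alpha$ on all sufficiently sampled groups. Up to logarithmic factors, the optimal one-shot cost is $\min\{2^{d/2}/\epsilon,\ d^2/\epsilon^2\}$ bits per client. The lower bound holds for arbitrary randomized encodings.

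## 1 Introduction

Conformal prediction (CP) uses held-out data to turn a trained model into a set predictor with distribution-free coverage. When these data belong to several clients, one must decide what each client should transmit.

*Federated conformal prediction* (FCP) (Lu et al., 2023) targets marginal coverage under a mixture of the client distributions, and Humbert et al. (2023) studied one-shot marginal calibration. For centralized data, Jung et al. (2023) and Gibbs et al. (2025) handle overlapping groups by quantile regression on the group indicators. Duchi (2025) and Bairaktari et al. (2025) bound the resulting coverage conditionally on the calibration data. One can also calibrate each group separately and take the union of the sets, which is valid but can be conservative (Aldirawi and Guo, 2026).

The closest work is *GC-FCP* (Wen et al., 2026), which federates the method of Gibbs et al. by keeping a quantile sketch for each *atom*, that is, each pattern of group memberships. With $d$ groups there can be $2^d-1$ atoms, so a few dozen binary attributes can eliminate all compression. Standard alternatives do not resolve this. A uniform subsample must grow as the groups become rarer. Coresets for quantile regression (Li et al., 2020) preserve the value of the loss, whereas coverage is governed by its subgradient.

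This paper makes the following contributions.

- We introduce *atom-free FCP (AF-FCP)*, based on a mergeable sketch with at most $2\delta d$ records on average. It attains coverage at least $1-\alpha$ on every group, for all sample sizes and all $\delta\ge1$, with controlled over-coverage (Theorem 5.1).
- With $O(d\epsilon^{-2}\log d)$ records, the same sketch gives calibration-conditional error at most $\epsilon$ on all sufficiently sampled groups (Theorem 5.2). This size depends on neither the overlaps nor the group masses.
- When there are few atoms, a second sketch keeps the $1/\epsilon$ scaling of GC-FCP and grows only with the square root of the number of atoms (Theorem 5.3).
- We prove a lower bound on the message length that matches the better of the two sketches up to logarithmic factors (Theorem 6.1 and Corollary 6.1).

## 2 Problem Setting

We use the model of Wen et al. (2026). Client $k\in[K]$ holds $n_k\ge1$ i.i.d. examples from $P_k$, independently of the other clients. An independent test example $(X,Y)$ is drawn from $P=\sum_k\pi_kP_k$, where the weights $\pi_k>0$ and the sizes $n_k$ are known. Let

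$$n=\sum_k n_k,\qquad n_*=\min_k \frac{n_k}{\pi_k}\le n,\qquad \pi_{\min}=\min_k\pi_k .$$

For proportional weights $\pi_k=n_k/n$, we have $n_*=n$.

A family $\mathcal G$ of $d$ groups covers the covariate space, and $p_G=P(X\in G)>0$. The membership vector of $x$ is $\Phi(x)=(\mathbf 1\{x\in G\})_{G\in\mathcal G}$. Given a fixed score function, we represent an example by its *record* $z=(\phi,s)=(\Phi(x),s(x,y))$, and we also write $P$ and $P_k$ for the laws of records. Fix $\alpha\in(0,1)$.

The first goal is group-conditional coverage,

$$\mathbb P\big(Y\in\mathcal C(X)\mid X\in G\big)\ge1-\alpha\qquad\text{for all }G\in\mathcal G, \tag{1}$$

where the probability averages over the calibration.

The second goal concerns a single realized predictor $\mathcal C_\beta(x)=\{y:s(x,y)\le\beta^\top\Phi(x)\}$. We call $\beta\in\mathbb R^d$ *$\epsilon$-calibrated on $G$* if

$$P(s>\beta^\top\phi\mid G)\le\alpha+\epsilon\quad\text{and}\quad P(s<\beta^\top\phi\mid G)\le1-\alpha+\epsilon. \tag{2}$$

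For continuously distributed scores, (2) says that the coverage of $\mathcal C_\beta$ on $G$ is within $\epsilon$ of $1-\alpha$. The definition also accommodates ties.

## 3 Preliminaries

**Quantile regression:** Let $\ell_\alpha(\theta,s)=(1-\alpha)(s-\theta)_++\alpha(\theta-s)_+$. For a finite multiset $\mathcal S$ of records with weights $w_i>0$, put

$$L_{\mathcal S}(\beta)=\sum_i w_i\,\ell_\alpha(\beta^\top\phi_i,s_i),\qquad W_G=\sum_iw_i\phi_{i,G}.$$

This function is convex, polyhedral, and nonnegative, so it attains its minimum. Every subgradient $y\in\partial L_{\mathcal S}(\beta)$ has the form $y=\sum_iw_i\phi_i(\alpha-v_i)$, with $\mathbf 1\{s_i>\beta^\top\phi_i\}\le v_i\le\mathbf 1\{s_i\ge\beta^\top\phi_i\}$. Hence

$$
\begin{aligned}
\sum_iw_i\phi_{i,G}\mathbf 1\{s_i>\beta^\top\phi_i\}&\le\alpha W_G+|y_G|,\\
\sum_iw_i\phi_{i,G}\mathbf 1\{s_i<\beta^\top\phi_i\}&\le(1-\alpha)W_G+|y_G|.
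\end{aligned}\tag{3}
$$

**GC-FCP:** Let $\mathcal A_k^+$ be the set of atoms observed by client $k$. In GC-FCP, this client sends $O(\delta|\mathcal A_k^+|)$ weighted records. Theorem 5.1 of Wen et al. (2026) states the coverage lower bound $1-\alpha-\sin(\pi/\delta)$. Their Theorem C.1 states an upper bound for continuous scores, which exceeds $1-\alpha$ by at least

$$\frac{d}{p_G}\max\Big\{\frac\pi\delta,\ \sum_k\frac{\pi_k}{n_k+1}\Big\}. \tag{4}$$

We use these two statements only for comparison; see Table 1.

**Poisson processes:** Independent thinning and superposition preserve the Poisson property. We also use the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). If $\mathcal S$ is a Poisson process with finite intensity measure $\Lambda$ and $F\ge0$ is measurable, then

$$\mathbb E\sum_{z_1,\dots,z_j\in\mathcal S}^{\ne}F(z_1,\dots,z_j,\mathcal S)=\int\mathbb E\,F(z_1,\dots,z_j,\mathcal S+z_1+\dots+z_j)\,d\Lambda^j. \tag{5}$$

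The sum runs over ordered tuples of distinct members of the multiset, and $+$ denotes insertion. For $g\ge0$, the expansion

$$\prod_{z\in\mathcal S}(1+g(z))=\sum_{j\ge0}\frac1{j!}\sum^{\ne}_{z_1,\dots,z_j\in\mathcal S}g(z_1)\cdots g(z_j) \tag{6}$$

then gives $\mathbb E\prod_{z\in\mathcal S}(1+g(z))=\exp\int g\,d\Lambda$.

**Table 1.** Expected number of records per client. The last two guarantees hold on sufficiently sampled groups, with confidence parameter $\eta$.

| Method | Records | Guarantee |
|---|---|---|
| GC-FCP | $O(\delta\lvert\mathcal A_k^+\rvert)$ | coverage $\ge1-\alpha-\sin(\pi/\delta)$ |
| AF-FCP, augmented fit | $2\delta d$ | coverage $\ge1-\alpha$ |
| AF-FCP, perturbed fit | $O(d\epsilon^{-2}\log(d/\eta))$ | $\epsilon$-calibrated |
| Offset sketch | $O\big(d\epsilon^{-1}\sqrt{\lvert\mathcal A_k^+\rvert\log(n/\eta)}\big)$ | $\epsilon$-calibrated |

## 4 Atom-Free Federated Conformal Prediction (AF-FCP)

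### 4.1 A Mergeable Poisson Sketch

The sketch samples small groups at higher rates, as in congressional sampling (Acharya et al., 2000) and multi-objective sampling (Cohen, 2015). We randomize the local sample sizes so that the pooled records form one Poisson process, even though the clients are heterogeneous.

Fix $\delta\ge1$ and set $\nu=n_*/4$. For $a\in[0,1]^d$, define the rate

$$h_a(\phi)=\min\Big\{\nu,\ \delta\sum_{G:\,\phi_G=1}\frac1{a_G}\Big\},\qquad\text{with }1/0=\infty.$$

**Local sketch:** Client $k$ uses its first $\lceil n_k/2\rceil$ examples as a *pilot*. It sets $a_{k,G}$ equal to $\pi_k$ times the fraction of the pilot in $G$. It then draws $N_k\sim\mathrm{Poisson}(\nu\pi_k)$ independently. If $N_k>\lfloor n_k/2\rfloor$, it reports an *overflow*. Otherwise, it keeps each of its next $N_k$ records independently with probability $h_{a_k}(\phi)/\nu$. The sketch consists of $a_k$ and the retained records.

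**Merging:** To merge sketches with vectors $a^{(1)},a^{(2)},\dots$, set $a=\sum_ja^{(j)}$. Keep each record of sketch $j$ independently with probability $h_a(\phi)/h_{a^{(j)}}(\phi)\le1$.

After all sketches are merged, the server holds $\hat p=\sum_ka_k$ and a multiset $\mathcal S$. It gives each record the weight $w(\phi)=1/h_{\hat p}(\phi)$. Note that $\mathbb E\hat p_G=p_G$.

For the analysis, extend each client's data to an infinite i.i.d. sequence. The *ideal* protocol uses these extra examples instead of reporting an overflow. It agrees with the actual protocol whenever no overflow occurs.

**Lemma 4.1 (Law and size of the sketch).** *An overflow occurs with probability at most $\zeta=\sum_ke^{-n_k/11}$. In the ideal protocol:*

1. *given the pilots, $\mathcal S$ is a Poisson process with intensity $d\Lambda=h_{\hat p}\,dP$;*
2. *every local or merged sketch has at most $2\delta d$ records in expectation.*

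*Proof:* See Appendix A.

### 4.2 Set Construction

The server can use the sketch in two ways.

**Augmented fit:** Following Gibbs et al. (2025), we include the candidate test record in the regression. Let $\tilde\beta(\mathcal S)$ be the minimizer of $L_{\mathcal S}$ with least Euclidean norm. With $z=(\Phi(x),s(x,y))$, also weighted by $w$, define

$$\mathcal C(x)=\big\{y:\ s(x,y)\le\tilde\beta(\mathcal S+z)^\top\Phi(x)\big\}. \tag{7}$$

After an overflow, $\mathcal C(x)$ is the whole label space.

**Perturbed fit:** For $\eta\in(0,1)$, let

$$t=\log(7d/\eta),\qquad\gamma=\sqrt{t/\delta},\qquad\mathcal G'=\{G:\hat p_G\ge d\delta/\nu\}.$$

Draw independent variables $\xi_G$ with density $e^{-|\xi|}/2$. Let $\hat\beta$ minimize

$$L_{\mathcal S}(\beta)+\gamma\sum_{G\in\mathcal G'}\hat p_G\Big(|\beta_G|-\frac{\xi_G\beta_G}{t}\Big) \tag{8}$$

over vectors supported on $\mathcal G'$. If an overflow occurs or no minimizer exists, set $\hat\beta=0$. The random linear term is the objective perturbation of Chaudhuri et al. (2011). Here it prevents the fit from overfitting the few records retained for any one group.

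**Algorithm 1 (AF-FCP).**

1. Each client sends its pilot counts and retained records, or an overflow flag.
2. The server merges the sketches and computes the weights $w$.
3. The server outputs the set (7), or the set $\mathcal C_{\hat\beta}$ obtained from (8).

**Communication overhead:** With $b$-bit scores, a client sends $O(\delta d(d+b)+d\log(n_k+1))$ bits in expectation.

**Computational overhead:** Each fit involves $O(\delta d)$ records in expectation. Problem (8) is one linear program, solved once for all test points.

### 4.3 An Offset Sketch for Few Atoms

When there are few atoms, sorting within them is useful. Independent random offsets make the errors of different atoms cancel. Similar cancellation is used in distributed quantile summaries (Huang et al., 2011; Agarwal et al., 2013).

Let $n_{k,A}$ and $n_{k,G}$ count the examples of client $k$ in atom $A$ and group $G$. For a parameter $J\ge1$ and $A\in\mathcal A_k^+$, set

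$$m_{k,A}=\min_{G\supseteq A}n_{k,G},\qquad R_{k,A}=\Big\lceil\sqrt{n_{k,A}\,m_{k,A}}\,/J\Big\rceil .$$

The client sorts the records in $A$ by score. It sends those whose ranks are congruent, modulo $R_{k,A}$, to an independent uniform offset. Each receives the weight $\pi_kR_{k,A}/n_k$.

The server minimizes the pooled weighted loss over the span of the received membership vectors. On this span the loss is coercive and piecewise affine. It therefore has a minimizer $\check\beta$ that interpolates a set of records whose membership vectors form a basis of the span. The server outputs such a minimizer.

## 5 Coverage Guarantees

### 5.1 Exact Group-Conditional Coverage

**Theorem 5.1 (Group-conditional coverage of AF-FCP).** *For every $\delta\ge1$, all client distributions, and all sample sizes, the set (7) satisfies (1). If the score has a continuous distribution under $P$, then also*

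$$\mathbb P\big(Y\in\mathcal C(X)\mid X\in G\big)\le1-\alpha+\frac d\delta+\frac{4d}{n_*p_G}+\zeta\qquad\text{for all }G\in\mathcal G.$$

*Proof:* See Appendix B.1.

Relative to GC-FCP, the number of groups replaces the number of atoms in the message size, and the coverage loss disappears. The compression term $d/\delta$ also lacks the factor $1/p_G$ in (4). The sampling term is at most eight times that in (4), and it is smaller by a factor of order $K$ for balanced clients. The additional term $\zeta$ is small once every $n_k$ exceeds a sufficiently large multiple of $\log(2K)$.

### 5.2 Calibration-Conditional Coverage

A uniform convergence argument over linear thresholds would require $\delta$ to grow linearly with $d$. We avoid this through a stability property. Fix the pilots, and let

$$\mu_{\mathcal S}(B)=\mathbb P_\xi\big(\text{(8) has a minimizer in }B\big).$$

**Lemma 5.1 (One-sided stability).** *For every finite multiset $\mathcal S$, problem (8) almost surely has at most one minimizer. Moreover, $\mu_{\mathcal S+z}\ge e^{-\gamma}\mu_{\mathcal S}$ for every record $z$.*

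*Proof:* See Appendix B.2.

The reverse inequality can fail, because the fit may interpolate the new record. Nevertheless, the Mecke equation allows a comparison of moments from this one direction, in the spirit of the passage from privacy to generalization in Dwork et al. (2015).

**Theorem 5.2 (Calibration of the perturbed fit).** *With probability at least $1-\eta-\zeta$, the vector $\hat\beta$ is $\epsilon$-calibrated simultaneously on all groups with $n_*p_G\ge8d\delta$, where*

$$\epsilon=9\sqrt{\frac{\log(7d/\eta)}{\delta}} .$$

*Proof:* See Appendix B.3.

Thus $162\,d\,\epsilon^{-2}\log(7d/\eta)$ records per client suffice on average, however the groups overlap.

**Theorem 5.3 (Calibration of the offset sketch).** *Given the data, client $k$ sends at most $J\sqrt{d|\mathcal A_k^+|}$ records in expectation. Let $T=\log(12d(n+1)^d/\eta)$. With probability at least $1-\eta$, the vector $\check\beta$ is $(6\sqrt{2T}/J)$-calibrated simultaneously on all groups with $n_*p_G\ge J^2$.*

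*Proof:* See Appendix B.4.

## 6 Communication Lower Bound

A lower bound must restrict the predictor. Returning all labels with probability $1-\alpha$, and none otherwise, gives exact coverage without communication. We therefore keep the linear thresholds on which GC-FCP is built, and leave the messages unrestricted.

Let $K\ge2$ and $d\ge3$, and suppose that all $2^d-1$ membership patterns are possible. Scores are signed $b$-bit integers. In a *one-shot protocol*, each client sends a prefix-free binary message, computed from its own data and from private and shared randomness. The server then outputs a vector $\beta$.

Call the protocol *$\epsilon$-accurate* if, for all client distributions, with probability at least $2/3$ its output is $\epsilon$-calibrated on all groups with $p_G\ge\pi_{\min}/d^2$. Let $B_k$ be the largest expected message length of client $k$ over its possible distributions. Below, $C$ is a sufficiently large universal constant.

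**Theorem 6.1 (Lower bound for one-shot protocols).** *Suppose $b\ge C\log(d/\epsilon)$. For all sample sizes, every $\epsilon$-accurate protocol satisfies the following for every client $k$.*

1. *There are $c,\epsilon_0>0$, depending only on $\alpha$, such that for $\epsilon\le\epsilon_0$,*
$$B_k\ge\frac{c}{\log^4(1/\epsilon)}\min\Big\{\frac{2^{d/2}}\epsilon,\ \frac{d^2}{\epsilon^2}\Big\}.$$
2. *For each $\kappa>0$, there are $c,\epsilon_0>0$, depending only on $\alpha$ and $\kappa$, such that $B_k\ge c\,d^2/\epsilon^2$ whenever $d^{-\kappa}\le\epsilon\le\epsilon_0$.*

*Proof:* See Appendix C.

In the proof, the other clients force $\beta$ into a small box. Its position within the box then reveals approximate counts of the records of client $k$. We decode these counts by Hadamard reconstruction (Dwork and Yekhanin, 2008).

Related encodings give lower bounds of nearly $d/\epsilon^2$ bits for answering one itemset query (Liberty et al., 2016) or one norm query (Li et al., 2019). The latter work also fixes regression coefficients by adding heavy rows. Our further factor $d$ comes from the need to be accurate within each of many disjoint groups.

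**Corollary 6.1 (Optimal one-shot communication).** *Suppose that $\epsilon\le\epsilon_0(\alpha)$, $b\ge C\log(d/\epsilon)$, and $n_*\pi_{\min}\ge Cd^3\epsilon^{-2}\log n$. The least value of $\max_kB_k$ over $\epsilon$-accurate protocols is*

$$\widetilde\Theta\Big(\min\Big\{\frac{2^{d/2}}\epsilon,\ \frac{d^2}{\epsilon^2}\Big\}\Big),$$

*where $\widetilde\Theta$ hides constants depending on $\alpha$ and factors polynomial in $b$ and $\log n$.*

*Proof.* Theorem 6.1 gives the lower bound. For the upper bound, take $\eta=1/6$, $\delta=81t/\epsilon^2$, and $J=6\sqrt{2T}/\epsilon$. The assumption on $n_*$ gives $\zeta\le1/6$, since $n_k\ge n_*\pi_{\min}$ and $K\le n$. It also ensures that Theorems 5.2 and 5.3 apply to all groups with $p_G\ge\pi_{\min}/d^2$.

The perturbed fit costs $O(d(d+b)\epsilon^{-2}\log d+d\log n)$ bits. The offset sketch costs $O(2^{d/2}\epsilon^{-1}d\sqrt{\log n}\,(d+b+\log n))$ bits. We use the latter only when $2^{d/2}\le d^2/\epsilon$, in which case $d=O(\log(1/\epsilon))=O(b)$. ∎

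In the range of Theorem 6.1(2), with $b$ and $\log n$ both $O(d)$, the two bounds differ only by a factor $O(\log d)$. Since the law of each message depends only on the local distribution, the worst-case total communication is $K$ times the rate in Corollary 6.1.

## 7 Conclusion

Group-conditional federated calibration needs neither a sketch for every atom nor a loss of coverage. For linear thresholds, we have also determined its one-shot communication cost up to logarithmic factors.

Some limitations remain. The upper coverage bound and the conditional guarantee of AF-FCP are informative only when $\zeta$ is small. The sketches reveal the retained scores and offer no privacy guarantee. We have not evaluated them experimentally. Closing the logarithmic gaps and treating interactive protocols are left open.

## References

- S. Acharya, P. B. Gibbons, and V. Poosala. Congressional samples for approximate answering of group-by queries. *SIGMOD*, 2000.
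- P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 2013.
- T. Aldirawi and W. Guo. Group-conditional conformal risk control: Exact guarantees, limits, and overlapping extensions. arXiv:2611.10472, 2026.
- K. Bairaktari, J. Wu, and Z. S. Wu. Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage. *ICML*, 2025.
- K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- E. Cohen. Multi-objective weighted sampling. *HotWeb*, 2015.
- J. C. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.
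- I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.
- Z. Huang, L. Wang, K. Yi, and Y. Liu. Sampling based algorithms for quantile computation in sensor networks. *SIGMOD*, 2011.
- P. Humbert, B. Le Bars, A. Bellet, and S. Arlot. One-shot federated conformal prediction. *ICML*, 2023.
- C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. *ICLR*, 2023.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543, 2019.
- Y. Li, R. Wang, L. Yang, and H. Zhang. Nearly linear row sampling algorithm for quantile regression. *ICML*, 2020.
- E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.
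- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- C. Lu, Y. Yu, S. P. Karimireddy, M. I. Jordan, and R. Raskar. Federated conformal predictors for distributed uncertainty quantification. *ICML*, 2023.
- H. Wen, O. Simeone, and H. Xing. Efficient federated conformal prediction with group-conditional guarantee. arXiv:2603.14198, 2026.

## A Proof of Lemma 4.1

**Overflow.** Since $\nu\pi_k\le n_k/4$, Markov's inequality gives

$$\mathbb P(N_k>n_k/2)\le2^{-n_k/2}\,\mathbb E2^{N_k}\le e^{-n_k((\log2)/2-1/4)}\le e^{-n_k/11}.$$

A union bound over the clients gives $\zeta$.

**Law.** Given the pilots, the $N_k$ fresh records of client $k$ form a Poisson process with intensity $\nu\pi_kP_k$, independently across clients. The successive retention probabilities telescope. Thus the sketch of a set $\mathcal K$ of clients is Poisson with intensity $h_a\sum_{k\in\mathcal K}\pi_kP_k$, where $a=\sum_{k\in\mathcal K}a_k$. Taking $\mathcal K=[K]$ proves part 1.

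**Size.** Put $q_G=\mathbb Ea_G=\sum_{k\in\mathcal K}\pi_kP_k(G)$. The expected size of this sketch is at most

$$\sum_Gq_G\,\mathbb E\min\{\nu,\delta/a_G\}.$$

Fix $G$. We can write $a_G=\sum_ic_iI_i$, with independent Bernoulli variables $I_i$ and $0<c_i\le c:=1/(2\nu)$. With the convention $0/0=0$,

$$1\ge\sum_i\mathbb E\frac{c_iI_i}{a_G}=\sum_ic_i\,\mathbb E[I_i]\;\mathbb E\frac1{c_i+\sum_{j\ne i}c_jI_j}\ge q_G\,\mathbb E\frac1{a_G+c}.$$

Considering the cases $a_G\ge c$ and $a_G<c$ shows that $\min\{\nu,\delta/a_G\}\le2\delta/(a_G+c)$. Each group therefore contributes at most $2\delta$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

First consider the ideal protocol, and call its set $\mathcal C^\circ$. Given the pilots, $w$ is a fixed function and $w\,d\Lambda=dP$. Equation (5) with $j=1$ gives $\mathbb EW_G=p_G$ and

$$\mathbb P(X\in G,\ Y\notin\mathcal C^\circ(X))=\mathbb E\sum_{(\phi,s)\in\mathcal S}w(\phi)\phi_G\mathbf 1\{s>\tilde\beta(\mathcal S)^\top\phi\}.$$

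By (3) with $y=0$, the right side is at most $\alpha p_G$. The actual set always contains $\mathcal C^\circ$, so (1) follows.

Now suppose that the score is continuous. Given the number of records in $\mathcal S$ and their membership vectors, the scores are independent and continuous. Any $d+1$ membership vectors satisfy a nontrivial linear relation. If one $\beta$ interpolated all these records, their scores would satisfy the same relation, which has probability zero. As in Gibbs et al. (2025), it follows that almost surely at most $d$ records are interpolated.

Every record in $G$ has weight at most $1/\nu+\hat p_G/\delta$. Hence (5) and the second inequality in (3) give

$$\mathbb P(X\in G,\ Y\in\mathcal C^\circ(X))\le(1-\alpha)p_G+d\Big(\frac1\nu+\frac{p_G}\delta\Big).$$

Divide by $p_G$. Overflow is independent of the test example, so it adds at most $\zeta$. ∎

### B.2 Proof of Lemma 5.1

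By the definition of $\mathcal G'$, the quantity $\delta\sum_{G\in\mathcal G'}\phi_G/\hat p_G$ is at most both terms in the minimum defining $h_{\hat p}(\phi)$. Thus

$$w(\phi)\sum_{G\in\mathcal G'}\frac{\phi_G}{\hat p_G}\le\frac1\delta. \tag{9}$$

Work in $\mathbb R^{\mathcal G'}$, and write (8) as $F_{\mathcal S}(\beta)-\psi^\top\beta$, where $\psi_G=\gamma\hat p_G\xi_G/t$. The convex function $F_{\mathcal S}$ is affine on each relatively open cell of the finite arrangement of hyperplanes $\{\beta^\top\phi_i=s_i\}$ and $\{\beta_G=0\}$.

A cell of positive dimension can contain a minimizer only if $\psi$ lies in a particular proper affine subspace. This has probability zero. Almost surely, the set of minimizers is therefore a convex subset of the finite set of vertices, and so has at most one point. Consequently, $\mu_{\mathcal S}$ is a finitely supported measure, with

$$\mu_{\mathcal S}(\{v\})=\mathbb P\big(\psi\in\partial F_{\mathcal S}(v)\big)\qquad\text{for every }v.$$

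Fix $v$ and $z=(\phi,s)$. Let $y$ be a subgradient at $v$ of the weighted loss of $z$. Then $|y_G|\le w(\phi)\phi_G$ and

$$\partial F_{\mathcal S+z}(v)\supseteq\partial F_{\mathcal S}(v)+y.$$

By (9), translation by $y$ changes the logarithm of the density of $\psi$ by at most

$$\sum_{G\in\mathcal G'}\frac{t|y_G|}{\gamma\hat p_G}\le\frac t{\gamma\delta}=\gamma .$$

Hence $\mu_{\mathcal S+z}(\{v\})\ge e^{-\gamma}\mu_{\mathcal S}(\{v\})$. ∎

### B.3 Proof of Theorem 5.2

We may assume $\gamma\le1/9$, since otherwise $\epsilon>1$. At a cost of $\zeta$ in probability, we analyze the ideal protocol.

**Step 1: Pilots and existence.** Suppose $n_*p_G\ge8d\delta$. Then $2\nu\hat p_G$ is a sum of independent $[0,1]$-valued variables with mean at least $4\delta$. Since $\delta\ge81t$, Chernoff's bounds give

$$\mathbb P\big(\hat p_G\notin[p_G/2,\,2p_G]\big)\le2e^{-\delta/2}\le2e^{-t}.$$

Outside this event, $G\in\mathcal G'$ and $\varrho:=p_G/\hat p_G\ge1/2$.

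If all $|\xi_G|<t$, then (8) is coercive and has a minimizer. This condition fails with probability at most $de^{-t}$.

**Step 2: From the population to the sketch.** Condition on the pilots, and fix $G\in\mathcal G'$ with $\varrho\ge1/2$. Define

$$u=\frac t{2\gamma},\qquad g(z)=\frac{w(\phi)\phi_G}{\hat p_G},\qquad g_\beta(z)=g(z)\mathbf 1\{s>\beta^\top\phi\},\qquad M(\beta)=P(s>\beta^\top\phi\mid G).$$

Then $\int g\,d\Lambda=\varrho$ and $\int g_\beta\,d\Lambda=\varrho M(\beta)$. By (9), $ug\le u/\delta=\gamma/2$. Applying (6), then (5), and then Lemma 5.1 repeatedly, we obtain

$$
\begin{aligned}
\Psi&:=\mathbb E\int\prod_{z\in\mathcal S}\big(1+ug_\beta(z)\big)\,\mu_{\mathcal S}(d\beta)\\
&=\sum_{j\ge0}\frac{u^j}{j!}\int\mathbb E\Big[\int\prod_{l=1}^jg_\beta(z_l)\,\mu_{\mathcal S+z_1+\dots+z_j}(d\beta)\Big]d\Lambda^j\\
&\ge\sum_{j\ge0}\frac{u^je^{-j\gamma}}{j!}\,\mathbb E\int\big(\varrho M(\beta)\big)^j\mu_{\mathcal S}(d\beta)\\
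&=\mathbb E\int\exp\big(ue^{-\gamma}\varrho M(\beta)\big)\,\mu_{\mathcal S}(d\beta).
\end{aligned}\tag{10}
$$

All terms are nonnegative, which justifies the interchanges.

**Step 3: First-order condition.** At a minimizer of (8), some subgradient $y$ of $L_{\mathcal S}$ satisfies $|y_G|\le\gamma\hat p_G(1+|\xi_G|/t)$. By (3),

$$u\sum_{z\in\mathcal S}g_{\hat\beta}(z)\le u\alpha\sum_{z\in\mathcal S}g(z)+\frac t2+\frac{|\xi_G|}2 .$$

The right side does not involve $\hat\beta$. Use $1+x\le e^x$, the independence of $\xi_G$ and $\mathcal S$, and $\mathbb Ee^{|\xi_G|/2}=2$ to get

$$\Psi\le2e^{t/2}\exp\int(e^{u\alpha g}-1)\,d\Lambda\le2\exp\big(t/2+u\alpha e^{\gamma/2}\varrho\big). \tag{11}$$

The last step uses $e^x-1\le xe^x$ and $ug\le\gamma/2$.

**Step 4: Coverage.** Combine (10) and (11) with Markov's inequality. Except with probability $2e^{-t}$, a minimizer, if one exists, satisfies

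$$ue^{-\gamma}\varrho M(\hat\beta)\le u\alpha e^{\gamma/2}\varrho+3t/2.$$

Since $\varrho\ge1/2$ and $\gamma\le1/9$, this gives

$$M(\hat\beta)\le\alpha e^{3\gamma/2}+6\gamma e^\gamma\le\alpha+9\gamma.$$

The second inequality in (2) follows in the same way, with $<$ in place of $>$ and $1-\alpha$ in place of $\alpha$. Summed over all groups, the failure probabilities in Steps 1 and 4 are at most $(2+1+4)de^{-t}=\eta$. ∎

### B.4 Proof of Theorem 5.3

**Step 1: Size.** The expected number of records from atom $A$ is $n_{k,A}/R_{k,A}\le J\sqrt{n_{k,A}/m_{k,A}}$. Moreover,

$$\sum_{A\in\mathcal A_k^+}\frac{n_{k,A}}{m_{k,A}}\le\sum_{G:\,n_{k,G}>0}\ \sum_{A\subseteq G}\frac{n_{k,A}}{n_{k,G}}\le d.$$

The Cauchy–Schwarz inequality gives the size bound.

**Step 2: Candidate outputs.** In this proof, put $\gamma=\sqrt{2T}/J$. We may assume that $\gamma\le1/6$ and that some group has $n_*p_G\ge J^2$. Then $n\ge2$, so $T\ge d$.

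We use a sample compression argument (Littlestone and Warmuth, 1986). For each set $I$ of at most $d$ indices of calibration examples, let $\beta_I$ be the least-norm least-squares fit to those records. There are at most $(n+1)^d$ such sets, and $\check\beta$ equals some $\beta_I$.

Fix $I$ and a group with $n_*p_G\ge J^2$. Let $D$ be one of the three sets

$$G,\qquad G\cap\{s>\beta_I^\top\phi\},\qquad G\cap\{s<\beta_I^\top\phi\}.$$

Let $\widehat P$ give mass $\pi_k/n_k$ to each example of client $k$, and let $\widetilde P$ be the weighted measure of the sketch.

**Step 3: Sampling error.** Condition on the examples indexed by $I$. Replacing them in $\widehat P$ by independent copies changes $\widehat P(D)$ by at most $d/n_*$. The resulting sum has mean $P(D)$, variance at most $p_G/n_*$, and independent terms in $[0,1/n_*]$. By Bernstein's inequality, except with probability $2e^{-T}$,

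$$|\widehat P(D)-P(D)|\le\sqrt{\frac{2Tp_G}{n_*}}+\frac{2T/3+d}{n_*}\le(\gamma+\gamma^2)p_G .$$

**Step 4: Compression error.** Condition on all the data. In each sorted atom $A\subseteq G$, the records in $D$ have consecutive ranks. The number retained, multiplied by $R_{k,A}$, is unbiased for their number and differs from it by at most $R_{k,A}-1$.

Thus $\widetilde P(D)-\widehat P(D)$ is a sum of independent centered terms. Their squared bounds sum to at most

$$\sum_k\Big(\frac{\pi_k}{n_k}\Big)^2\sum_{A\subseteq G}\frac{n_{k,A}n_{k,G}}{J^2}\le\frac{\widehat P(G)^2}{J^2}.$$

Hoeffding's inequality gives $|\widetilde P(D)-\widehat P(D)|\le\gamma\widehat P(G)$, except with probability $2e^{-T}$.

**Step 5: Coverage.** The total failure probability is at most $12d(n+1)^de^{-T}=\eta$. Outside these failures, $|\widetilde P(D)-P(D)|\le3\gamma p_G$ for all the sets considered. Since $\check\beta$ minimizes the sketched loss over $\mathbb R^d$, (3) gives

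$$P(G,\ s>\check\beta^\top\phi)\le\alpha\widetilde P(G)+3\gamma p_G\le(\alpha+6\gamma)p_G .$$

The other inequality in (2) follows likewise. ∎

## C Proof of Theorem 6.1

Let $\bar\alpha=\min\{\alpha,1-\alpha\}$. We first prove a bound with free parameters.

**Lemma C.1.** *Let $m,V\ge1$ be integers and let $r\ge2$ be even. Let $N_1,\dots,N_r\ge1$ be powers of two with product $N$. Suppose that*

$$1+2m+\sum_{l=1}^r(N_l-1)\le d,\qquad V\sqrt N\le E:=\frac{\bar\alpha}{68\,\epsilon\sqrt r}. \tag{12}$$

*If $b\ge C\log(d/\epsilon)$, every $\epsilon$-accurate protocol has, for every $k$,*

$$B_k\ge\frac{0.18\,m^2NV}{R},\qquad\text{where }R=\lceil36\log(288r)\rceil.$$

### C.1 Proof of Lemma C.1

Fix $k$, and put $\theta=\bar\alpha/2$ and $\omega=\bar\alpha\pi_{\min}/d^2$. Condition (12) implies $\epsilon<\theta$. All masses below are masses under the mixture $P$.

**Step 1: Encoding.** Divide the groups into four kinds:

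- $m$ *target* groups, indexed by $j\in[m]$;
- $m$ *payload* groups, indexed by $i\in[m]$;
- *address* groups $(l,c)$, for $l\in[r]$ and $1\le c<N_l$;
- the remaining *idle* groups, of which there is at least one.

An address is a tuple $a\in\prod_l\{0,\dots,N_l-1\}$. Draw independent uniform bits $x_{j,v,i,a}$ for all $j,i\in[m]$, all levels $v\in\{0,\dots,V-1\}$, and all addresses $a$. There are $m^2NV$ bits.

For each $(j,v,a)$, client $k$ has a record with mass $\omega/(NV)$ and score $(r+1)v$. This record belongs exactly to target group $j$, to the address groups $(l,a_l)$ with $a_l\ne0$, and to the payload groups $i$ with $x_{j,v,i,a}=1$.

The total mass is $m\omega\le\pi_k$. The client's remaining mass is placed on a record with score zero that belongs only to the idle groups.

**Step 2: Queries.** Let $H^{(l)}$ be the Sylvester–Hadamard matrix of order $N_l$, whose column $0$ consists of ones. Put $H=\bigotimes_lH^{(l)}$, so that $H^\top H=NI$.

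A query consists of a level $v$, a payload index $i$, an address $u$, and signs $\sigma\in\{\pm1\}^r$. Define

$$Q(a)=\sum_l\sigma_lH^{(l)}_{u_l,a_l},$$

which is an even integer in $[-r,r]$. Let $\beta^*$ have the following coordinates:

- $(r+1)v+\sum_l\sigma_l-\tfrac12$ on each target group;
- $\sigma_l(H^{(l)}_{u_l,c}-1)$ on address group $(l,c)$;
- $1$ on payload group $i$, and $0$ elsewhere.

On record $(j,v',a)$ we then have

$$\beta^{*\top}\phi-s=(r+1)(v-v')+Q(a)+x_{j,v',i,a}-\tfrac12 . \tag{13}$$

This has absolute value at least $1/2$. It is positive for $v'<v$ and negative for $v'>v$. The fraction of the client's records in target group $j$ that $\beta^*$ covers is therefore

$$f_j=\frac1{NV}\Big(vN+|\{a:Q(a)>0\}|+\sum_{a:\,Q(a)=0}x_{j,v,i,a}\Big). \tag{14}$$

**Step 3: The other clients.** All other clients share a distribution that depends only on the query. Let $Z=\lceil1/\epsilon\rceil$. For each non-idle group $G$, they have records belonging to $G$ alone, with scores uniform on the grid

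$$\{\beta_G^*+q/(4dZ):\ q=1,\dots,Z\}.$$

These records have total mass $(1/\theta-1)\omega$ if $G$ is a target group, and $(1/\theta-1)m\omega$ otherwise. The sum of these masses is at most $dm\omega/\theta\le\pi_{\min}\le1-\pi_k$. The remainder is placed on the idle record.

Every non-idle group has mass at least $\omega/\bar\alpha=\pi_{\min}/d^2$, so the accuracy requirement applies to it. Client $k$ holds at most a fraction $\theta$ of each such group, and exactly $\theta$ of each target group.

Multiplying all scores by $4dZ$ makes them integers. By (12), $V\le1/\epsilon$ and $r\le1/\epsilon^2$, so these integers have $O(\log(d/\epsilon))$ bits. We run the protocol on the scaled scores and scale its output back.

**Step 4: Reading a count.** Suppose that the output $\beta$ is $\epsilon$-calibrated on every non-idle group. If $\beta_G$ were below the grid of $G$, then

$$P(s>\beta^\top\phi\mid G)\ge1-\theta\ge\alpha+\theta>\alpha+\epsilon.$$

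Similarly, $\beta_G$ cannot lie above the grid. Hence $|\beta_G-\beta^*_G|\le1/(4d)$ on all non-idle groups. Replacing $\beta^*$ by $\beta$ therefore preserves every sign in (13) and creates no ties there.

Let $F_j$ be the fraction of the grid of target group $j$ lying strictly below the corresponding coordinate of $\beta$. At most one grid point ties, so (2) gives

$$|\theta f_j+(1-\theta)F_j-(1-\alpha)|\le2\epsilon .$$

For fixed $(j,v,i)$, put $\chi_a=2x_{j,v,i,a}-1$. By (14), the output and the query determine an estimate of

$$Y_{u,\sigma}=\sum_{a:\,Q(a)=0}\chi_a$$

with error at most $8\epsilon NV/\bar\alpha$. Set $\rho=2^{-r}\binom r{r/2}\ge1/\sqrt{2r}$. By (12), this error is at most $\rho\sqrt N/6$.

**Step 5: Mean-square error.** Give a decoder the messages of client $k$ from $R$ independent runs with the same bits $x$, together with the shared randomness of each run. For every query, the decoder can simulate the other clients and the server.

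It takes the median of the $R$ estimates of $Y_{u,\sigma}$. By Hoeffding's inequality, the error of the median exceeds $\rho\sqrt N/6$ with probability at most $e^{-R/18}\le(\rho^2/144)^2$.

Clip the median to $[-\Gamma,\Gamma]$, where $\Gamma=12\sqrt N/\rho$, and call the result $\widehat Y_{u,\sigma}$. Clipping is 1-Lipschitz and moves $Y_{u,\sigma}$ by at most $Y_{u,\sigma}^2/\Gamma$. Also, $\mathbb EY_{u,\sigma}^4\le3N^2$. In the $L^2$ norm over all randomness, including $x$, we obtain

$$\|\widehat Y_{u,\sigma}-Y_{u,\sigma}\|_{L^2}\le\frac{\rho\sqrt N}6+2\Gamma\frac{\rho^2}{144}+\frac{\sqrt3N}\Gamma\le\frac{\rho\sqrt N}2 . \tag{15}$$

**Step 6: Reconstruction.** If $Q(a)=0$, exactly half of the signs $\sigma_lH^{(l)}_{u_l,a_l}$ are negative. In that case $\prod_l\sigma_l=(-1)^{r/2}H_{u,a}$. For each $a$, this occurs for a fraction $\rho$ of the vectors $\sigma$. Therefore

$$(H\chi)_u=\frac{(-1)^{r/2}}{\rho\,2^r}\sum_\sigma\Big(\prod_l\sigma_l\Big)Y_{u,\sigma}.$$

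Substitute $\widehat Y$ for $Y$. By (15), this estimates each coordinate of $H\chi$ with mean-square error at most $N/4$. Multiplying by $H^\top/N$ gives an estimate $\hat\chi$ with $\mathbb E\|\hat\chi-\chi\|^2\le N/4$. Its signs are wrong on at most a quarter of the coordinates in expectation.

Do this for every $(j,v,i)$. Let $h_2$ be the binary entropy function. By Fano's inequality and the concavity of $h_2$, the decoder's input contains at least

$$(1-h_2(1/4))\,m^2NV\ge0.18\,m^2NV$$

bits of information about $x$. The shared randomness is independent of $x$. Given it, the $R$ prefix-free messages have entropy at most $RB_k$. The lemma follows. ∎

### C.2 Choice of Parameters

**Part 1.** Put $\lambda=\log_2(1/\epsilon)$ and $r=2\lceil\lambda\rceil$. For sufficiently small $\epsilon_0$, we have $\lambda\ge2$ and $E\ge1$. Let

$$q=\min\{d-3,\ \lfloor2\log_2E\rfloor\},$$

so that $0\le q\le2\lambda\le r$. Take $N_l=2$ for $l\le q$ and $N_l=1$ otherwise. Set

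$$V=\lfloor E/\sqrt N\rfloor\ge1,\qquad m=\lfloor(d-1-q)/2\rfloor\ge1 .$$

Then (12) holds, and

$$NV\ge E\sqrt N/2\ge\tfrac16\min\{2^{d/2}E,\ E^2\}.$$

If $d\ge8\lambda$, then $m\ge d/4$. Hence $m\ge\max\{1,d/(8\lambda)\}$ in all cases. Since $E=\Theta(\bar\alpha/(\epsilon\sqrt\lambda))$ and $R=O(\lambda)$, Lemma C.1 gives part 1.

**Part 2.** Take $r=2\lceil2\kappa\rceil$, $V=1$, and $m=\lfloor d/4\rfloor$. Choose $\epsilon_0$ small enough that $E\ge1$, and let $N$ be the largest power of two not exceeding $E^2$.

Since $N\le\epsilon^{-2}\le d^{r/2}$, we can factor $N$ into $r$ powers of two, each at most $2\sqrt d$. Because $d\ge\epsilon_0^{-1/\kappa}$, decreasing $\epsilon_0$ if necessary ensures that $m\ge1$ and $1+d/2+2r\sqrt d\le d$. Thus (12) holds.

Now $r$ and $R$ depend only on $\kappa$, and $N\ge E^2/2$. Lemma C.1 gives $B_k\ge c\,d^2/\epsilon^2$. ∎
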